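\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Rates and a Threshold for Mesh Independence\\ in Newton-type Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-type multilevel method (NeMO) takes a coarse step when the norm of the restricted gradient exceeds a fraction $\kappa$ of the norm of the gradient, and a fine step otherwise. Ho, Ko\v{c}vara and Parpas proved a composite rate for one coarse step, but their estimate is not a contraction. We prove a composite rate whose linear coefficient is less than one and optimal. We then analyze the whole method. If $\kappa^2$ is smaller than the Armijo constant, NeMO with steepest descent as its fine step converges globally in a number of iterations that is governed by the quality of the coarse space and depends only logarithmically on the condition number. A matching lower bound shows that the logarithm is necessary. For discretized semilinear elliptic problems in any dimension, the rate is independent of the mesh if and only if $\kappa^2$, suitably normalized, is smaller than the Armijo constant. At and above this threshold, the method may never take a coarse step, even for Poisson's equation.
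\end{abstract}

\section{Introduction}

Multigrid methods combine a cheap iteration on a fine grid with corrections computed on a coarse grid. For elliptic equations the cheap iteration alone slows down as the mesh is refined, whereas the combination does not \cite{Briggs,Hackbusch}. For linear systems, the two-grid rate is determined by how well the coarse space approximates vectors of low energy \cite{Brandt,FVZ}.

Nash \cite{Nash} carried the idea over to optimization. Gratton, Sartenaer and Toint \cite{GST} and Wen and Goldfarb \cite{WG} let the algorithm choose the level by a test of the form
\begin{equation}\label{eq:test}
\norm{R\nabla f(x_k)}>\kappa\norm{\nabla f(x_k)},
\end{equation}
where $R$ is the restriction operator. Ho, Ko\v{c}vara and Parpas \cite{HKP} studied the method, called NeMO, that takes a Newton step in the coarse space when \eqref{eq:test} holds. Let $P$ be the prolongation operator, $H_k$ the Hessian at $x_k$, and $e_k$ the error. Their main result \cite[Theorem 3.10]{HKP} states that a full coarse step satisfies the composite estimate
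\begin{equation}\label{eq:old}
\norm{e_{k+1}}\le \norm{I-P[RH_kP]^{-1}RH_k}\,\norm{(I-PR)e_k}+O(\norm{e_k}^2).
\end{equation}
They also show that the first factor lies between $1$ and $\sqrt{L/\mu}$, where $L/\mu$ is the condition number of $f$. Thus \eqref{eq:old} guarantees progress only if the fine steps have already made the error smooth. This is observed numerically in \cite{HKP}, but it is not proved, and the global rate obtained there is sublinear.

Other results for methods based on \eqref{eq:test} include linear rates for strongly convex functions \cite{WG,VEP}, an extension of NeMO to self-concordant functions \cite{TP}, local quadratic convergence under a stronger test \cite{TPV}, and a global $O(k^{-2})$ rate for a regularized variant \cite{TV}. The linear rates give iteration bounds of order at least $L/\mu$ when the fine step is steepest descent. The rates in \cite{TPV,TV} are those of the full Newton-type step that these methods use on the fine level. Mesh-independent rates are known for subspace correction methods, which visit the levels in a fixed order \cite{TaiXu,CHW}; see also \cite{KM} for steepest descent as a smoother within a fixed cycle. These arguments do not apply to NeMO, in which nothing forces a coarse step to occur. We know of no earlier proof that a method driven by \eqref{eq:test} alone, with gradient steps on the fine level, has a mesh-independent linear rate.

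Our results are expressed through a constant $K$ that measures $I-PR$ against the Hessian. For the one-dimensional Poisson problem $K=2$ on every mesh. With the normalization $P=R^T$, and with $\rho_1$ denoting the Armijo constant, the contributions are as follows.
\begin{itemize}
\item We replace \eqref{eq:old} by a composite rate in the energy norm with linear coefficient $(1-\kappa^2/(\norm R^2K))^{1/2}<1$, and we show that this coefficient is optimal (Theorem \ref{thm:composite}). No smoothness of the error is assumed.
\item We prove a global linear rate for the whole algorithm (Theorem \ref{thm:global}). For steepest descent with $\kappa^2<\rho_1$, the optimality gap is reduced by a factor $\varepsilon$ in $O(K^2\ln(L/\mu)\ln(1/\varepsilon))$ iterations, apart from a term independent of $\varepsilon$ that accounts for damped Newton steps. This order is attained when $L/\mu$ is large compared with $K$ (Theorem \ref{thm:lower}).
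\item We remove the factor $\ln(L/\mu)$ under the approximation property of multigrid theory (Theorem \ref{thm:uniform}).
\item For semilinear elliptic problems in any dimension, we show that $\kappa^2<\rho_1$ is necessary and sufficient for a mesh-independent rate (Theorem \ref{thm:threshold}).
\end{itemize}

Section \ref{sec:models} recalls the algorithm and introduces the constants. Section \ref{sec:conv} contains the general convergence theory, and Section \ref{sec:pde} applies it to PDE-based problems. Section \ref{sec:comments} discusses the scope of the results.

\section{Multilevel Models}\label{sec:models}

We work in the two-level setting of \cite{HKP} and omit the subscript $h$ used there for fine-level quantities.

\subsection{Problem Formulation}

The problem is to minimize $f:\R^N\to\R$. Its minimizer is $x_\star$.

\begin{assumption}\label{as:f}
The function $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, with $\mu>0$.
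\end{assumption}

We denote by $M$ a Lipschitz constant of $\nabla^2f$. Its existence is needed only for the bounds in which it appears.

\begin{assumption}\label{as:P}
The matrix $P\in\R^{N\times n}$ has rank $n<N$, and $P=cR^T$ for some $c>0$.
\end{assumption}

Replacing $(P,R,\kappa)$ by $(P/\sqrt c,\sqrt c\,R,\sqrt c\,\kappa)$ changes neither $PR$ nor the iterates defined below. We therefore take $c=1$ until Section \ref{sec:pde}. We fix $\omega\ge\norm R$.

Let $\sigma>0$ satisfy
\begin{equation}\label{eq:sigma}
\sigma\norm{(I-PR)v}^2\le v^T\nabla^2f(x)v\quad\text{for all }x,v,
\qquad\text{and put}\qquad K=L/\sigma .
\end{equation}
Such a number always exists, for instance $\mu/\norm{I-PR}^2$. The case of interest is $\sigma\gg\mu$, when \eqref{eq:sigma} is a form of the weak approximation property \cite{Brandt,FVZ}. Taking $v\in\operatorname{null}(R)$ shows that $K\ge1$. We will often use the identity
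\begin{equation}\label{eq:split}
\ip gv=\ip g{(I-PR)v}+\ip{Rg}{Rv}.
\end{equation}

\subsection{The Newton-type Multilevel Algorithm}

Write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $e_k=x_k-x_\star$, $\Delta_k=f(x_k)-f(x_\star)$, and
\[
G(x)=P[R\nabla^2f(x)P]^{-1}R .
\]
The parameters are $\kappa\in(0,\min\{1,\omega\})$, $\rho_1\in(0,1/2)$ and $\beta\in(0,1)$. As long as $g_k\ne0$, NeMO performs the following iteration.
\begin{enumerate}
\item If \eqref{eq:test} holds, take the \emph{coarse correction step} $d_k=-G(x_k)g_k$. Otherwise take a \emph{fine correction step} $d_k$, which is a descent direction.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\alpha d_k)\le f(x_k)+\rho_1\alpha g_k^Td_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.
\end{enumerate}
This is Algorithm 1 of \cite{HKP} with its absolute tolerance set to zero. That algorithm also requires $\norm{Rg_k}>\epsilon_H$ for a coarse step, so it eventually becomes a single-level method. Its iterates coincide with ours up to the first index with $\norm{g_k}<\epsilon_H/\kappa$, and our upper bounds apply to it up to that index.

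\begin{assumption}\label{as:fine}
There are $\Lambda,\vartheta>0$ such that every fine correction step satisfies
\[
\Delta_k-\Delta_{k+1}\ge\Lambda\norm{g_k}^2
\qquad\text{and}\qquad
\kappa\norm{g_k}\norm{Rd_k}\le-\vartheta\,g_k^Td_k .
\]
\end{assumption}

The fine steps in \cite[Assumption 2.6]{HKP} satisfy the first inequality, together with $\norm{d_k}\le\nu\norm{g_k}$ and $-g_k^Td_k\ge\zeta\norm{g_k}^2$ for some $\nu,\zeta>0$. They are therefore all covered, with $\vartheta=\kappa\omega\nu/\zeta$.

By \emph{steepest descent} we mean $d_k=-g_k$. Since the line search starts at $1$, in this case we always take $L\ge1$, enlarging $L$ if necessary. Every $\alpha\le1/L$ satisfies the Armijo condition, and $\norm{Rg_k}\le\kappa\norm{g_k}$ at a fine step. Hence for steepest descent we may take
\begin{equation}\label{eq:sd}
\Lambda=\rho_1\beta/L,\qquad\vartheta=\kappa^2 .
\end{equation}

\subsection{Further Constants}

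For positive definite $H$ let $\norm v_H=(v^THv)^{1/2}$. Assumption \ref{as:f} gives
\begin{equation}\label{eq:basic}
\frac\mu2\norm{e_k}^2\le\Delta_k,\qquad \frac{\norm{g_k}^2}{2L}\le\Delta_k\le\frac{\norm{g_k}^2}{2\mu}.
\end{equation}
Let $B$ be an upper bound for $\norm{\nabla^2f(x)-\nabla^2f(y)}$ over all $x,y$. Let $\tau_k\ge1$ be the least number such that $\nabla^2f(x)\preceq\tau_k\nabla^2f(y)$ for all $x,y$ in the level set $\{f\le f(x_k)\}$, and put $\tau=\tau_0$. This level set has diameter at most $2\sqrt{2\Delta_k/\mu}$, so
\begin{equation}\label{eq:tau}
\tau_k\le\tau\le1+B/\mu,\qquad \tau_k^2\le2+16M^2\Delta_k/\mu^3 .
\end{equation}
Finally, let
\[
\Gamma=\min\Big\{\sqrt{L/\mu},\ \sup_x\norm{I-G(x)\nabla^2f(x)}+B/\mu\Big\}.
\]
The matrix $I-G(x)\nabla^2f(x)$ is a nonzero projector, so its norm is at least $1$, and $\Gamma\ge1$. The constants $\Gamma$ and $K$ correspond to the two factors in \eqref{eq:old}. Only the logarithm of $\Gamma$ will enter Theorem \ref{thm:global}.

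\section{Convergence of NeMO}\label{sec:conv}

We first show that the test \eqref{eq:test} makes every coarse step a contraction. A fine step need not reduce $\Delta_k$ by a useful factor, but we exhibit another quantity that it does reduce. These two facts give the global rate.

At a coarse step we abbreviate $g=g_k$, $H=H_k$, $d=d_k$, and set
\begin{equation}\label{eq:wz}
\chi^2=-g^Td=\norm d_H^2,\qquad w=g+Hd,\qquad z=H^{-1}w,\qquad E=\norm z_H^2 .
\end{equation}
Here $\chi$ is the coarse Newton decrement of \cite{HKP}. Since $Rw=0$, the vector $z$ is $H$-orthogonal to the range of $P$, and
\begin{equation}\label{eq:pyth}
\ip gz=E,\qquad \norm g_{H^{-1}}^2=\chi^2+E .
\end{equation}

\subsection{Composite Convergence Rate}

The following lemma compares the coarse decrement with the full Newton decrement.

\begin{lemma}\label{lem:decrement}
At every coarse correction step, $\chi^2\ge\dfrac{\kappa^2}{\omega^2K}\norm g_{H^{-1}}^2$.
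\end{lemma}

\begin{proof}
We may assume $w\ne0$. By \eqref{eq:split} and \eqref{eq:sigma},
\[
E=\ip wz=\ip w{(I-PR)z}\le\norm w\sqrt{E/\sigma},
\]
so $\norm w^2\ge\sigma E$. Let $\phi$ be the Euclidean angle between $g$ and $w$. Since $Rw=0$,
\[
\norm g\sin\phi=\min_t\norm{g-tw}\ge\norm{Rg}/\omega>\kappa\norm g/\omega .
\]
Using \eqref{eq:pyth} and $H^{-1}\succeq I/L$, we obtain
\[
\frac{E\chi^2}{\chi^2+E}=\min_t\norm{w-tg}_{H^{-1}}^2\ge\frac{\norm w^2\sin^2\phi}{L}\ge\frac{\kappa^2E}{\omega^2K}.
\]
Division by $E$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:composite}
Let $r_1=\big(1-\kappa^2/(\omega^2K)\big)^{1/2}$. If a coarse correction step is taken with $\alpha_k=1$, then
\begin{equation}\label{eq:composite}
\norm{e_{k+1}}_{H_k}\le r_1\norm{e_k}_{H_k}+\frac{M}{\sqrt\mu}\norm{e_k}^2 .
\end{equation}
If also $M\norm{e_k}\le\mu$, then, with $H_\star=\nabla^2f(x_\star)$,
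\[
\norm{e_{k+1}}_{H_\star}\le r_1\norm{e_k}_{H_\star}+\frac{3M}{\mu^{3/2}}\norm{e_k}_{H_\star}^2 .
\]
For every $K>1$ and every value of $\kappa/\omega\in(0,1)$, the coefficient $r_1$ cannot be decreased, even for quadratic functions on $\R^2$.
\end{theorem}

\begin{proof}
Let $u=e_k-H^{-1}g$, so that $e_{k+1}=u+z$. We have
\[
\norm u_H=\norm{He_k-g}_{H^{-1}}\le\frac{M}{2\sqrt\mu}\norm{e_k}^2 .
\]
Lemma \ref{lem:decrement} and \eqref{eq:pyth} give $\norm z_H\le r_1\norm{H^{-1}g}_H\le r_1(\norm{e_k}_H+\norm u_H)$, and \eqref{eq:composite} follows.

Let $t=M\norm{e_k}/\mu\le1$. Then $H\preceq(1+t)H_\star$ and $H_\star\preceq(1+t)H$, so
\[
\norm{e_{k+1}}_{H_\star}\le(1+t)r_1\norm{e_k}_{H_\star}+\sqrt2\,M\mu^{-1/2}\norm{e_k}^2 .
\]
The second estimate follows from $\norm{e_k}\le\mu^{-1/2}\norm{e_k}_{H_\star}$.

For optimality, take $P=(1,0)^T$ and $\omega=1$. For $t>0$ let $f(x)=\frac12x^THx$ with
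\[
H=pp^T+\operatorname{diag}(0,1),\qquad p=\frac{(tK,\,K-1)^T}{\sqrt{t^2K+K-1}} .
\]
Then $H\succ0$ and \eqref{eq:sigma} holds with $\sigma=1$. Since $p_1^2/K+p_2^2/(K-1)=1$, we have $pp^T\preceq\operatorname{diag}(K,K-1)$, so we may take $L=K$. At the point with gradient $g=(1,-t)^T$,
\[
\chi^2=\frac1{p_1^2},\qquad \norm g_{H^{-1}}^2=\frac{1+(tp_1+p_2)^2}{p_1^2}=K(1+t^2)\chi^2 .
\]
If $(1+t^2)^{-1}>\kappa^2$, a coarse step is taken. It has $\alpha_k=1$ because $f$ is quadratic and $\rho_1<1/2$. It multiplies $\norm{e_k}_H^2$ by $1-1/(K(1+t^2))$, which tends to $r_1^2$ as $(1+t^2)^{-1}\downarrow\kappa^2$.
\end{proof}

\subsection{Maximum Number of Coarse Correction Steps}

Lemma \ref{lem:decrement} also applies far from the solution, where the step may be damped.

\begin{lemma}\label{lem:coarse}
Let $a=2\rho_1\beta\kappa^2/(\omega^2K)$. Every coarse correction step satisfies
\[
\alpha_k\ge\beta/\tau_k,\qquad \Delta_k-\Delta_{k+1}\ge a\Delta_k/\tau_k^2,\qquad \norm{g_{k+1}}\le\Gamma\norm{g_k}.
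\]
\end{lemma}

\begin{proof}
Let $t_0>0$ satisfy $f(x_k+t_0d)=f(x_k)$. For $0\le t\le t_0$ the point $x_k+td$ lies in $\{f\le f(x_k)\}$, and hence
\[
f(x_k+td)\le f(x_k)-t\chi^2+\tfrac12\tau_kt^2\chi^2 .
\]
Taking $t=t_0$ shows that $t_0\ge2/\tau_k$. Thus every $t\le1/\tau_k$ satisfies the Armijo condition, and $\alpha_k\ge\beta/\tau_k$.

On the segment from $x_k$ to $x_\star$ the Hessian is at least $H/\tau_k$, so $\Delta_k\le\frac12\tau_k\norm g_{H^{-1}}^2$. The second claim follows from $\Delta_k-\Delta_{k+1}\ge\rho_1\alpha_k\chi^2$ and Lemma \ref{lem:decrement}.

By \eqref{eq:basic}, $\norm{g_{k+1}}^2\le2L\Delta_k\le(L/\mu)\norm g^2$. Moreover,
\begin{equation}\label{eq:newgrad}
g_{k+1}=(1-\alpha_k)g+\alpha_kw+r,\qquad\norm r\le B\norm{x_{k+1}-x_k}.
\end{equation}
Here $w=(I-G(x_k)H)^Tg$, and $\norm d\le\norm g/\mu$ because $\mu\norm d^2\le-g^Td$. These estimates give the two terms in the definition of $\Gamma$.
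\end{proof}

Let $n_c(k)$ and $n_f(k)$ be the numbers of coarse and fine steps among the first $k$ iterations.

\begin{lemma}\label{lem:count}
If $\Delta_k>0$, then
\[
n_c(k)\le\frac1a\min\Big\{\tau^2\ln\frac{\Delta_0}{\Delta_k},\ 2\ln\frac{\Delta_0}{\Delta_k}+\frac{16M^2\Delta_0}{\mu^3}\Big\}.
\]
\end{lemma}

\begin{proof}
At a coarse step $j$ we have $a\le\tau_j^2(\Delta_j-\Delta_{j+1})/\Delta_j$. Insert either bound from \eqref{eq:tau} and use $1-\Delta_{j+1}/\Delta_j\le\ln(\Delta_j/\Delta_{j+1})$. Since $\Delta_j$ is nonincreasing, summation over the coarse steps gives the result.
\end{proof}

\subsection{Smoothing by the Fine Correction Step}

It remains to count the fine steps. The line search may accept a step that increases $\norm{g_k}$, so we need a substitute for the gradient norm. For $\lambda>0$ define
\[
F_\lambda(x)=\min_y\Big\{f(y)+\frac\lambda2\norm{R(x-y)}^2\Big\},\qquad\Phi_\lambda(x)=f(x)-F_\lambda(x).
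\]
The function $F_\lambda$ is a Moreau envelope \cite{Moreau} in which only the restricted displacement is penalized. Thus $\Phi_\lambda$ measures how much $f$ can be reduced without moving far on the coarse level.

\begin{lemma}\label{lem:Phi}
For every $x$, with $g=\nabla f(x)$,
\[
\frac{\norm g^2}{2(L+\lambda\omega^2)}\le\Phi_\lambda(x)\le\frac{\norm g^2}{2\sigma}+\frac{\norm{Rg}^2}{2\lambda}.
\]
\end{lemma}

\begin{proof}
By definition,
\begin{equation}\label{eq:Phimax}
\Phi_\lambda(x)=\max_v\Big\{f(x)-f(x-v)-\frac\lambda2\norm{Rv}^2\Big\}.
\end{equation}
The expression in braces is at least $\ip gv-\frac12(L+\lambda\omega^2)\norm v^2$, which gives the lower bound. By \eqref{eq:sigma} and \eqref{eq:split}, it is at most
\[
\Big(\ip g{(I-PR)v}-\frac\sigma2\norm{(I-PR)v}^2\Big)+\Big(\ip{Rg}{Rv}-\frac\lambda2\norm{Rv}^2\Big).
\]
Maximizing the two brackets separately gives the upper bound.
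\end{proof}

The next lemma is the central step of the paper. Its proof shows that a fine step decreases $f$ by strictly more than it decreases $F_\lambda$.

\begin{lemma}\label{lem:smooth}
Suppose that $\delta=\rho_1-\vartheta>0$, and put
\[
\lambda_0=\frac{2\sigma\delta\kappa^2}{\vartheta},\qquad b=\frac{\sigma\Lambda\delta^2}{\rho_1^2}.
\]
For $0<\lambda\le\lambda_0$, every fine correction step satisfies $\Phi_\lambda(x_{k+1})\le(1-b\lambda/\lambda_0)\,\Phi_\lambda(x_k)$.
\end{lemma}

\begin{proof}
Write $g=g_k$, so that $\norm{Rg}\le\kappa\norm g$. Let $y$ attain the minimum in $F_\lambda(x_k)$, and let $v=x_k-y$. Then $p:=\nabla f(y)=\lambda PRv$. By \eqref{eq:sigma} and \eqref{eq:split},
\[
\sigma\norm{(I-PR)v}^2\le\ip{g-p}v\le\norm g\norm{(I-PR)v}+\kappa\norm g\norm{Rv}-\lambda\norm{Rv}^2 .
\]
Hence $\lambda\norm{Rv}^2\le\kappa\norm g\norm{Rv}+\norm g^2/(4\sigma)$. The number $u=\lambda\norm{Rv}/(\kappa\norm g)$ therefore satisfies
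\[
u^2\le u+\frac{\lambda}{4\sigma\kappa^2}\le u+\frac{\delta}{2\vartheta},
\qquad\text{and so}\qquad u\le1+\frac\delta{2\vartheta}.
\]

For arbitrary $x'$ and $y'$, convexity gives
\[
f(y')\ge f(y)+\ip p{y'-y},\qquad
\frac\lambda2\norm{R(x'-y')}^2\ge\frac\lambda2\norm{Rv}^2+\ip p{x'-y'-v}.
\]
Adding these and minimizing over $y'$ yields $F_\lambda(x')\ge F_\lambda(x_k)+\ip p{x'-x_k}$. We take $x'=x_{k+1}$, and use Assumption \ref{as:fine} and then the Armijo condition:
\begin{align*}
F_\lambda(x_k)-F_\lambda(x_{k+1})&\le\alpha_k\lambda\norm{Rv}\norm{Rd_k}=\alpha_ku\kappa\norm g\norm{Rd_k}\\
&\le\Big(\vartheta+\frac\delta2\Big)(-\alpha_kg^Td_k)\le\Big(1-\frac\delta{2\rho_1}\Big)(\Delta_k-\Delta_{k+1}).
\end{align*}
It follows that
\[
\Phi_\lambda(x_k)-\Phi_\lambda(x_{k+1})\ge\frac\delta{2\rho_1}(\Delta_k-\Delta_{k+1})\ge\frac{\delta\Lambda}{2\rho_1}\norm g^2 .
\]
On the other hand, Lemma \ref{lem:Phi} gives
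\[
\Phi_\lambda(x_k)\le\frac{\lambda_0}\lambda\,\frac{\norm g^2}{2\sigma}\Big(1+\frac\vartheta{2\delta}\Big)\le\frac{\lambda_0}\lambda\,\frac{\rho_1\norm g^2}{2\sigma\delta}.
\]
The last two displays prove the lemma.
\end{proof}

\subsection{The Global Linear Rate}

We now have a quantity that contracts at fine steps and grows by a bounded factor at coarse steps. Counting arguments based on such a quantity are used for regularized Newton methods in \cite{Mishchenko,TV}.

\begin{theorem}\label{thm:global}
Suppose that $\vartheta<\rho_1$. With $a$, $b$ and $\lambda_0$ from Lemmas \ref{lem:coarse} and \ref{lem:smooth}, let
\[
\Theta=\Gamma^2(L+\lambda_0\omega^2)\Big(\frac1\sigma+\frac{\omega^2}{\lambda_0}\Big),\qquad
T=\frac1b+\frac{\tau^2}a\Big(1+\frac{\ln\Theta}b\Big).
\]
Then, for every starting point and every $k$,
\begin{equation}\label{eq:global}
\Delta_k\le\frac{\norm{g_0}^2}{2\mu}\exp\Big(1-\frac kT\Big).
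\end{equation}
For steepest descent the hypothesis is $\kappa^2<\rho_1$. In that case $T\le C\tau^2K^2\ln(2K\Gamma)$, and for $0<\varepsilon\le1/2$ we have $\Delta_k\le\varepsilon\Delta_0$ whenever
\begin{equation}\label{eq:complexity}
k\ge CK\ln\frac L\mu+CK^2\ln(2K\Gamma)\,\min\Big\{\tau^2\ln\frac1\varepsilon,\ \ln\frac1\varepsilon+\frac{M^2\Delta_0}{\mu^3}\Big\},
\end{equation}
where $C$ depends only on $\kappa$, $\omega$, $\rho_1$ and $\beta$.
\end{theorem}

\begin{proof}
Assume $\Delta_k>0$. By Lemma \ref{lem:smooth}, a fine step multiplies $\Phi_{\lambda_0}$ by at most $\exp(-b)$. By Lemmas \ref{lem:coarse} and \ref{lem:Phi}, a coarse step multiplies it by at most $\Theta$, and $\Theta\ge1$. Applying Lemma \ref{lem:Phi} at $x_0$ and $x_k$ as well, we obtain
\begin{equation}\label{eq:gradcount}
\norm{g_k}^2\le\Theta^{n_c(k)+1}\exp(-b\,n_f(k))\norm{g_0}^2 .
\end{equation}
Let $\ell=\ln\big(\norm{g_0}^2/(2\mu\Delta_k)\big)$. Since $2\mu\Delta_k\le\norm{g_k}^2$, we have $b\,n_f(k)\le\ell+(n_c(k)+1)\ln\Theta$. Hence
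\begin{equation}\label{eq:kcount}
k\le n_c(k)\Big(1+\frac{\ln\Theta}b\Big)+\frac{\ell+\ln\Theta}b .
\end{equation}
By \eqref{eq:basic}, $\ln(\Delta_0/\Delta_k)\le\ell$, so Lemma \ref{lem:count} gives $n_c(k)\le\tau^2\ell/a$. As $a\le1$, it follows that $k\le T(\ell+1)$, which is \eqref{eq:global}.

For steepest descent, \eqref{eq:sd} gives
\[
\lambda_0=2\sigma\delta,\qquad b=\frac{\beta\delta^2}{\rho_1K},\qquad\Theta=\Gamma^2(K+2\delta\omega^2)\Big(1+\frac{\omega^2}{2\delta}\Big),
\]
and the bound on $T$ follows. If $\Delta_k>\varepsilon\Delta_0$, then $\ell\le\ln(L/\mu)+\ln(1/\varepsilon)$ by \eqref{eq:basic}. Inserting this and Lemma \ref{lem:count} into \eqref{eq:kcount} shows that $k$ is smaller than the right-hand side of \eqref{eq:complexity}, for a suitable $C$.
\end{proof}

Since $\Gamma\le\sqrt{L/\mu}$, for fixed $K$ and $\tau$ the condition number enters \eqref{eq:complexity} only through its logarithm.

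The condition $\kappa^2<\rho_1$ is needed because the line search can accept long steps. If $L$ is known, it can be avoided by scaling the fine step.

\begin{proposition}\label{prop:short}
If the fine correction step is $d_k=-g_k/L$, then \eqref{eq:global} holds for every $\kappa\in(0,\min\{1,\omega\})$, with $b=(1-\kappa^2)^2/K$ and $\Theta=\Gamma^2$ in the definition of $T$.
\end{proposition}

\begin{proof}
A fine step has $\alpha_k=1$, so $g_{k+1}=(I-\bar H/L)g_k$, where $\bar H$ is an average of Hessians. By \eqref{eq:sigma} and $(I-\bar H/L)^2\preceq I-\bar H/L$,
\[
\norm{g_{k+1}}^2\le\norm{g_k}^2-\norm{(I-PR)g_k}^2/K .
\]
By \eqref{eq:split} with $v=g=g_k$, we have $\norm{(I-PR)g_k}\ge(1-\kappa^2)\norm{g_k}$. Together with Lemma \ref{lem:coarse} this gives \eqref{eq:gradcount}, and the rest of the proof of \eqref{eq:global} is unchanged.
\end{proof}

\subsection{A Matching Lower Bound}

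The product $K^2\ln(L/\mu)$ does occur. In the following example a coarse step removes only a fraction $O(1/K)$ of the slowest error component. It also creates a large gradient in another direction, which must be damped before the test succeeds again.

\begin{theorem}\label{thm:lower}
Let $\kappa\in(0,1)$, $K\ge16$ and $0<\mu\le(\kappa/18)^4(4/K)^6$. There are a quadratic function on $\R^3$, a prolongation $P$ and a starting point, with constants $\mu$, $L=1$, $\sigma=1/K$ and $\omega=1$, such that NeMO with steepest descent satisfies
\[
\Delta_k\ge\frac49\exp\Big(-\frac{576\,k}{K^2\ln(L/\mu)}\Big)\Delta_0\qquad\text{for all }k .
\]
\end{theorem}

\begin{proof}
Put $s=4/K\le1/4$ and $t=\sqrt{\mu/s}$. The bound on $\mu$ gives
\begin{equation}\label{eq:st}
s/t\ge(18/\kappa)\mu^{-1/4},\qquad t\le\kappa/4 .
\end{equation}
Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(\mu,s,1)$, and let $P=p/\norm p$ with $p=(1,t,t)^T$. Condition \eqref{eq:sigma} holds because
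\[
\norm{(I-PR)v}^2\le\norm{v-v_1p}^2\le4t^2v_1^2+2v_2^2+2v_3^2\le K\,v^THv .
\]
All steps have $\alpha_k=1$. Denote the current gradient by $y=(y_1,y_2,y_3)$, and start from $y=(1,0,0)$. A fine step maps $y$ to $((1-\mu)y_1,(1-s)y_2,0)$. A coarse step makes the restricted gradient vanish, so it is followed by a fine step. Thus $y_3=0$ before every coarse step.

At a coarse step, \eqref{eq:test} gives $|y_1+ty_2|>\kappa|y_2|$. Hence $|y_1|\ge\frac34\kappa|y_2|$, and
\begin{equation}\label{eq:trigger}
|y_2|\le2|y_1|/\kappa,\qquad (y_1+ty_2)/y_1\in[2/3,4/3].
\end{equation}
The new gradient is $y'=y-Hp\,(p^Ty)/(p^THp)$. With $\eta=s/(1+2s)\in[2s/3,s]$, this reads
\[
y_1'=y_1-\eta(y_1+ty_2),\qquad y_2'=y_2-\frac\eta t(y_1+ty_2).
\]
By \eqref{eq:st} and \eqref{eq:trigger},
\[
1-\frac{4s}3\le\frac{y_1'}{y_1}\le1,\qquad
|y_2'|\ge\Big(\frac{4s}{9t}-\frac2\kappa\Big)|y_1|\ge\frac s{3t}|y_1'|\ge\frac6\kappa\mu^{-1/4}|y_1'| .
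\]
A fine step multiplies $|y_2/y_1|$ by at least $1-s\ge\exp(-2s)$. By \eqref{eq:trigger}, consecutive coarse steps are therefore separated by at least $J=\ln(1/\mu)/(8s)$ fine steps, and $n_c(k)\le1+k/J$. After $k$ iterations,
\[
|y_1|\ge(1-\mu)^k(1-4s/3)^{1+k/J}\ge\frac23\exp\Big(-2\mu k-\frac{16s^2k}{\ln(1/\mu)}\Big).
\]
Finally, $\Delta_k/\Delta_0\ge y_1^2$, $\mu\ln(1/\mu)\le\sqrt\mu\le s^2$, and $36s^2=576/K^2$.
\end{proof}

In this range of parameters, and for fixed $\kappa^2<\rho_1$ and $\varepsilon\le1/9$, Theorems \ref{thm:global} and \ref{thm:lower} show that the worst-case number of iterations on quadratic functions has exact order $K^2\ln(L/\mu)\ln(1/\varepsilon)$. In particular, the weak approximation property does not give NeMO a uniform rate, although it does so for the classical two-grid cycle.

\subsection{Uniform Convergence of the Gradient}

The logarithm disappears under a form of the approximation property \cite{Hackbusch}. Let $K_s\ge1$ satisfy
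\begin{equation}\label{eq:strong}
L\norm{(I-PR)v}\le K_s\norm{\nabla^2f(x)v}\qquad\text{for all }x,v .
\end{equation}
The following consequence is classical, and we include its short proof.

\begin{lemma}\label{lem:approx}
Let $H=\nabla^2f(x)$ and $Z=H^{-1}-G(x)$. Then $\norm Z\le K_s^2/L$ and $\norm{I-G(x)H}\le K_s$.
\end{lemma}

\begin{proof}
For any $g$, the vector $Zg$ is the element of $H^{-1}g+\operatorname{range}(P)$ of least $H$-norm. Hence
\[
g^TZg=\norm{Zg}_H^2\le L\norm{(I-PR)H^{-1}g}^2\le K_s^2\norm g^2/L .
\]
Since $Z$ is symmetric, this proves the first bound. The second follows from $\norm{HZg}^2\le L\norm{Zg}_H^2$ and $HZ=(I-G(x)H)^T$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\omega=1$ and $\kappa^2<\rho_1$, and use steepest descent. There are $C$ and $q<1$, depending only on $\kappa$, $\rho_1$, $\beta$ and on upper bounds for $K$, $K_s$ and $B/\mu$, such that
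\[
\norm{g_k}\le Cq^k\norm{g_0}\qquad\text{for every starting point and every }k .
\]
\end{theorem}

\begin{proof}
Call a quantity bounded if it has an upper bound depending only on the listed data. By Lemma \ref{lem:approx}, $\Gamma\le K_s+B/\mu$. Together with \eqref{eq:tau}, this shows that $T$ in Theorem \ref{thm:global} is bounded. Define
\[
\lambda=\min\Big\{2\sigma\delta,\frac{\kappa^2L}{12K_s^4}\Big\},\qquad\eta=\frac{2B}\lambda,\qquad
\theta_0=1-\Big(1+\frac{\kappa^2}{6K_s^2}\Big)^{-1/2},\qquad\theta=\frac{\beta\theta_0}{1+B/\mu}.
\]
Then $\lambda\le\lambda_0\le\sigma\le L$, and $L/\lambda$ and $1/\theta$ are bounded.

If $\eta>\theta/2$, then $L/\mu<4(L/\lambda)(B/\mu)/\theta$ is bounded. The claim then follows from \eqref{eq:global} and $\norm{g_k}^2\le2L\Delta_k$. From now on assume $\eta\le\theta/2$. Put $Y_k=(2\lambda\Phi_\lambda(x_k))^{1/2}$. By Lemma \ref{lem:Phi},
\begin{equation}\label{eq:Y}
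\frac\lambda{2L}\norm{g_k}^2\le Y_k^2\le2\norm{g_k}^2 .
\end{equation}
At a fine step, Lemma \ref{lem:smooth} gives $Y_{k+1}\le(1-b\lambda/L)^{1/2}Y_k$.

Consider a coarse step, with the notation \eqref{eq:wz}. Let $W(x)=\nabla^2f(x)+\lambda PR$. For all $x$ and $v$,
\[
\norm v^2\le2\norm{(I-PR)v}^2+2\norm{Rv}^2\le\frac2\lambda v^TW(x)v .
\]
Thus $W(x)\succeq\lambda I/2$, and $W(x')\preceq(1+\eta)W(x)$ for all $x,x'$. Write $|v|^2=v^TW(x_k)^{-1}v$. Taylor's formula in \eqref{eq:Phimax} gives
\begin{equation}\label{eq:equiv}
(1+\eta)^{-1}|\nabla f(x)|^2\le2\Phi_\lambda(x)\le(1+\eta)|\nabla f(x)|^2\qquad\text{for all }x .
\end{equation}

We next compare $|w|$ with $|g|$. Since $z=Zg$, Lemma \ref{lem:approx} gives $\norm z\le K_s^2\norm g/L$ and $E\le K_s^2\norm g^2/L$. Let $v=z+PRg/(3L)$, whose two terms are $H$-orthogonal. By \eqref{eq:pyth}, \eqref{eq:test} and the choice of $\lambda$,
\begin{align*}
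|g|^2&\ge2\ip gv-\norm v_H^2-\lambda\norm{Rv}^2\\
&\ge E+\Big(\frac2{3L}-\frac1{9L}-\frac{2\lambda}{9L^2}\Big)\norm{Rg}^2-2\lambda\norm z^2\\
&\ge E+\frac{\kappa^2}{6L}\norm g^2\ \ge\ \Big(1+\frac{\kappa^2}{6K_s^2}\Big)E .
\end{align*}
As $|w|^2\le\norm w_{H^{-1}}^2=E$, we obtain $|w|\le(1-\theta_0)|g|$. Lemma \ref{lem:coarse} gives $\alpha_k\theta_0\ge\theta$, so \eqref{eq:newgrad} yields
\[
|g_{k+1}|\le(1-\theta)|g|+\sqrt{2/\lambda}\,\norm r,\qquad\norm r\le2B\sqrt{2\Delta_k/\mu}.
\]
By \eqref{eq:equiv} and \eqref{eq:global},
\[
Y_{k+1}\le(1+\eta)(1-\theta)Y_k+2\norm r\le\Big(1-\frac\theta2\Big)Y_k+\frac{4B}\mu\exp\Big(\frac12-\frac k{2T}\Big)\norm{g_0}.
\]

Let $q_0=\max\{(1-b\lambda/L)^{1/2},\,1-\theta/2,\,\exp(-1/(2T))\}$, so that $1/(1-q_0)$ is bounded. Every step satisfies $Y_{k+1}\le q_0Y_k+7(B/\mu)q_0^k\norm{g_0}$. Hence $Y_k\le q_0^kY_0+7(B/\mu)kq_0^{k-1}\norm{g_0}$, and \eqref{eq:Y} gives the claim with $q=(1+q_0)/2$.
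\end{proof}

\section{PDE-based Problems: Arbitrary Dimension}\label{sec:pde}

The case study in \cite[Section 4]{HKP} concerns one coarse step for a one-dimensional problem. We treat the complete algorithm on $[0,1]^D$ with zero boundary values. In this section $R$ has its customary scaling, so that $c=2^D$.

\subsection{Newton-type Multilevel Model by Multilinear Interpolation}

Let the mesh size be $1/m$, where $m\ge4$ is even. Let $A_1=m^2\operatorname{tridiag}(-1,2,-1)$, of order $m-1$. Let $P_1\in\R^{(m-1)\times(m/2-1)}$ be linear interpolation, with nonzero entries $(P_1)_{2j,j}=1$ and $(P_1)_{2j\pm1,j}=1/2$, and let $R_1=P_1^T/2$. In dimension $D$ set
\[
P=P_1^{\otimes D},\qquad R=R_1^{\otimes D},\qquad A=\sum_{i=1}^DA^{(i)},
\]
where $A^{(i)}$ acts as $A_1$ on the $i$th tensor factor. We consider
\begin{equation}\label{eq:pde}
f(x)=\frac\gamma2x^TAx+\psi(x),\qquad\gamma\ge1,\quad\psi\in C^2,\quad0\preceq\nabla^2\psi(x)\preceq BI .
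\end{equation}
This includes the finite difference discretization of $-\gamma\Delta u+\varphi(u)=u_0$ for continuously differentiable $\varphi$ with $0\le\varphi'\le B$. A linear $\psi$ gives Poisson's equation.

\subsection{Analysis}

We use the standard Fourier description of these operators \cite{Briggs}. For $1\le j<m$ let $v_j=\sqrt{2/m}\,(\sin(ij\pi/m))_{i=1}^{m-1}$ and $s_j=\sin^2(j\pi/(2m))$. The $v_j$ are orthonormal, $A_1v_j=4m^2s_jv_j$, and $s_{m-j}=1-s_j$. If $\tilde v_j$, $1\le j<m/2$, are the corresponding orthonormal vectors on the coarse grid, then
\begin{equation}\label{eq:fourier}
\sqrt2R_1v_j=(1-s_j)\tilde v_j,\qquad\sqrt2R_1v_{m-j}=-s_j\tilde v_j,\qquad R_1v_{m/2}=0 .
\end{equation}

\begin{lemma}\label{lem:constants}
Let $\bar\tau=1+B/4$. For problem \eqref{eq:pde}, after normalization to $c=1$, we may take
\[
\omega=1,\qquad\mu=4\gamma D,\qquad L=4\gamma Dm^2\bar\tau,\qquad K=2D\bar\tau,\qquad K_s=3D^{3/2}\bar\tau^2 .
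\]
\end{lemma}

\begin{proof}
Fix $j<m/2$ and put $s=s_j$, $t=1-s$ and $\mathbf 1=(1,1)^T$. In the basis $v_j,v_{m-j}$, the matrix $A_1/(4m^2)$ acts as $\Sigma=\operatorname{diag}(s,t)$. By \eqref{eq:fourier}, $P_1R_1$ acts as $(t,-s)^T(t,-s)$, which lies between $0$ and $I$. Hence $I-P_1R_1$ acts as
\[
\Sigma+st\,\mathbf 1\mathbf 1^T=\big(I+\mathbf 1\,(t,s)\big)\Sigma .
\]
The Cauchy--Schwarz inequality gives $st\,\mathbf 1\mathbf 1^T\preceq\Sigma$, and $\norm{I+\mathbf 1(t,s)}\le3$. On $v_{m/2}$, the matrices $I-P_1R_1$ and $A_1/(4m^2)$ act as $1$ and $1/2$. Therefore
\[
0\preceq P_1R_1\preceq I,\qquad I-P_1R_1\preceq\frac{A_1}{2m^2},\qquad\norm{(I-P_1R_1)v}\le\frac3{4m^2}\norm{A_1v}.
\]

Let $\Pi_i$ act as $P_1R_1$ on the $i$th factor. The $\Pi_i$ commute, and $I-PR=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$. Also $\sum_i\norm{A^{(i)}v}^2\le\norm{Av}^2$, because the $A^{(i)}$ are commuting positive definite matrices. We conclude that $0\preceq PR\preceq I$, which allows $\omega=1$, and that
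\begin{equation}\label{eq:approxA}
(I-PR)^2\preceq I-PR\preceq\frac A{2m^2},\qquad\norm{(I-PR)v}\le\frac{3\sqrt D}{4m^2}\norm{Av}.
\end{equation}
The values of $\mu$ and $L$ follow from $4DI\preceq A\preceq4Dm^2I$. The first part of \eqref{eq:approxA} gives $\sigma=2\gamma m^2$. The second part gives $K_s$, since every Hessian $H$ satisfies $\gamma\norm{Av}\le\norm{Hv}+B\norm v\le\bar\tau\norm{Hv}$.
\end{proof}

\subsection{Convergence}

We first record the consequences for a single coarse step.

\begin{corollary}\label{cor:pde}
For problem \eqref{eq:pde}, a coarse correction step with $\alpha_k=1$ satisfies \eqref{eq:composite} with $r_1^2=1-2^{D}\kappa^2/(2D\bar\tau)$. It also satisfies
\[
\norm{e_{k+1}}\le\frac{9D^2\bar\tau^4}{4m^2}\norm{Ae_k}+\frac M{2\mu}\norm{e_k}^2 .
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:composite} and Lemma \ref{lem:constants}. For the second, write $e_{k+1}=Zg_k+(e_k-H_k^{-1}g_k)$. The last term has norm at most $M\norm{e_k}^2/(2\mu)$. Now use Lemma \ref{lem:approx} and $\norm{g_k}\le\gamma\norm{Ae_k}+B\norm{e_k}\le\gamma\bar\tau\norm{Ae_k}$.
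\end{proof}

For the one-dimensional Poisson problem, $r_1=\sqrt{1-\kappa^2}$ on every mesh. The coefficient of $\norm{Ae_k}$ is $9/(4m^2)$, the order familiar from linear multigrid. The corresponding coefficient in \cite[Corollary 4.5]{HKP} is $\frac94m^{-3/2}\sqrt{L/\mu}$, which has order $m^{-1/2}$.

We can now determine exactly when the whole method is mesh independent.

\begin{theorem}\label{thm:threshold}
Fix $D\ge1$, $B\ge0$, $\kappa>0$, $\rho_1\in(0,1/2)$ and $\beta\in(0,1)$, and apply NeMO with steepest descent to \eqref{eq:pde}.
\begin{enumerate}
\item[(i)] If $2^D\kappa^2<\rho_1$, there are $C$ and $q<1$, depending only on the fixed parameters, such that
\[
\norm{g_k}\le Cq^k\norm{g_0}\qquad\text{for all }m,\ \gamma,\ \psi,\ x_0\text{ and }k .
\]
\item[(ii)] If $2^D\kappa^2\ge\rho_1$, let $\psi$ be linear and let $m$ be so large that $s_1\le\rho_1$. There are $\gamma\in[1,1/\beta)$ and $x_0\ne x_\star$ for which no coarse correction step is ever taken, and
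\[
\norm{g_k}=\cos^k(\pi/m)\norm{g_0}\qquad\text{for all }k .
\]
If $2^D\kappa^2>\rho_1$, there is a nonempty open set of starting points for which no coarse correction step is taken and $\norm{g_k}\ge\frac12\cos^k(\pi/m)\norm{g_0}$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalization to $c=1$ replaces $\kappa^2$ by $2^D\kappa^2$. Part (i) therefore follows from Theorem \ref{thm:uniform} and Lemma \ref{lem:constants}.

For (ii), choose $\gamma\in[1,1/\beta)$ so that $\bar\alpha=1/(2\gamma Dm^2)$ is a power of $\beta$. Put $s=s_1$, $u_-=v_1^{\otimes D}$ and $u_+=v_{m-1}^{\otimes D}$. Then
\[
\bar\alpha\gamma Au_-=2s\,u_-,\qquad\bar\alpha\gamma Au_+=2(1-s)u_+ .
\]
Consider a nonzero gradient $g=\xi_-u_-+\xi_+u_+$ with
\begin{equation}\label{eq:cone}
(1-s)\xi_-^2+s\xi_+^2=\rho_1\norm g^2 .
\end{equation}
Such a vector exists because $s\le\rho_1\le1-s$. By \eqref{eq:fourier} and the convexity of the square,
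\[
2^D\norm{Rg}^2=\big((1-s)^D\xi_-+(-s)^D\xi_+\big)^2\le\big((1-s)|\xi_-|+s|\xi_+|\big)^2\le\rho_1\norm g^2 .
\]
Thus \eqref{eq:test} fails and a fine step is taken. The Armijo condition reads $\alpha\gamma g^TAg\le2(1-\rho_1)\norm g^2$. By \eqref{eq:cone}, it holds with equality at $\alpha=\bar\alpha$, so the line search returns $\bar\alpha$. The step multiplies $\xi_-$ by $1-2s=\cos(\pi/m)$ and $\xi_+$ by $-\cos(\pi/m)$. It therefore preserves \eqref{eq:cone}, and the first claim follows by induction.

If $2^D\kappa^2>\rho_1$, replace $\rho_1$ in \eqref{eq:cone} by a number $\rho'$ with
\[
\rho_1<\rho'<\min\{2^D\kappa^2,\ 1-\beta(1-\rho_1),\ 1/2\}.
\]
The same computation shows that \eqref{eq:test} fails, that $\bar\alpha$ is accepted, and that all steps $\alpha\ge\bar\alpha/\beta$ are rejected, now with strict inequalities. These three properties therefore hold on conic neighbourhoods of the two vectors $\xi_-u_-\pm\xi_+u_+$. On these neighbourhoods the gradient is updated by the matrix $I-\bar\alpha\gamma A$, whose norm is $\cos(\pi/m)$. A small perturbation of $g_0$ hence never grows relative to the unperturbed gradient. By induction the perturbed gradients stay in these neighbourhoods, and the last claim follows.
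\end{proof}

In case (i), $O(\ln(1/\varepsilon))$ iterations reduce the gradient by a factor $\varepsilon$. In case (ii), the number required has order $m^2\ln(1/\varepsilon)$. If $\beta=1/2$, $D\in\{1,2\}$ and $m$ is a power of two, then $\gamma=1$, so the slow example is the unscaled Poisson problem.

The example combines two familiar facts: steepest descent can zigzag between the extreme eigenvectors \cite{Akaike}, and the undamped Jacobi iteration is not a smoother \cite{Briggs}. Theorem \ref{thm:threshold} shows that as soon as the test \eqref{eq:test} detects this one zigzag on all fine meshes, no other trajectory can be slow.

The general theory also applies beyond \eqref{eq:pde}. Suppose only that $\gamma_-A\preceq\nabla^2f(x)\preceq\gamma_+A$ with $\gamma_->0$ and $\gamma_+\ge1$, as for uniformly elliptic quasilinear problems with rough coefficients. By \eqref{eq:approxA} we may take $K=2D\gamma_+/\gamma_-$ and $L/\mu=m^2\gamma_+/\gamma_-$, and we have $\tau\le\gamma_+/\gamma_-$. For $2^D\kappa^2<\rho_1$, Theorem \ref{thm:global} then gives $\Delta_k\le\varepsilon\Delta_0$ after $O(\ln m\,\ln(1/\varepsilon))$ iterations.

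\section{Comments and Perspectives}\label{sec:comments}

The test \eqref{eq:test} is informative whichever way it turns out. When it holds, the coarse step is a contraction. When it fails, the steepest descent step is a smoothing step, provided that $\kappa^2<\rho_1$ in the normalization $P=R^T$. The parameters $\kappa$ and $\rho_1$ should therefore be chosen together. For $\rho_1=0.01$ and the one-dimensional operators of Section \ref{sec:pde}, the threshold for $\kappa$ is about $0.07$. Proposition \ref{prop:short} offers an alternative when $L$ is known.

The results concern two levels and exact solution of the coarse Newton system, and they count iterations rather than arithmetic operations. The global bound is an improvement when $K$ and $\tau$ are small compared with $L/\mu$, which is the situation that multilevel methods are designed for. We have not treated recursive versions of the method, nor Nash's coarse model. Lemma \ref{lem:smooth} does not involve the coarse model, so it is available for any two-level method that selects Armijo fine steps by \eqref{eq:test}.

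\end{document}
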